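# The Trade-Off Between Phase Range and Sampling Fraction in Complex Signal Recovery

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In many imaging problems the magnitude of a complex signal is structured and its phase is not. We study how the required number of noiseless linear measurements depends on the uncertainty in the phase. First, let the measurements be complex Gaussian, and let the phases be independent and uniform on an arc or, more generally, have a common regular density that is a nondecreasing log-concave function of $\cos\theta$. We give an explicit formula for the critical sampling fraction of convex recovery. Below it, every convex regularizer that is independent of the matrix and the phases fails, even for a known magnitude, provided that magnitude has bounded dynamic range. Above it, an explicit regularizer succeeds for an unknown magnitude in any convex class of low complexity. For uniform phases the critical fraction increases from $1/2$ to $3/4$ as the arc grows, whereas the gauge of modulated non-negative atoms needs at least $3/4$ on every arc. Second, we allow arbitrary complex matrices and decoders. For a known positive magnitude and worst-case phases in an arc of length $\pi-\gamma$, the fraction of measurements that can be saved is of order exactly $\gamma$ as the dimension grows. This follows from a plank-type theorem for complex subspaces.

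**INDEX TERMS** Atomic gauges, compressed sensing, convex order, phase transitions, plank theorems.

## I. INTRODUCTION

A linear inverse problem asks for a vector $x_0\in\mathbb C^n$ given $Lx_0$, where $L$ is an $m\times n$ matrix with $m<n$. The usual approach encodes what is known about $x_0$ in a convex function $f$ and solves

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Lx=Lx_0. \tag{1}$$

In magnetic resonance imaging, prior knowledge often concerns only the magnitude. The signal is $x_0=M_\theta r$, where $r$ is structured and non-negative, and $(M_\theta r)_k=e^{i\theta_k}r_k$.

Arrieta and Sing-Long [1] proposed taking $f$ to be the gauge of the modulated atoms

$$\mathcal A_\Theta=\{M_\theta a:\ a\in\mathcal A,\ \theta\in\Theta\},$$

and showed how to compute it when $\Theta$ is a product of intervals. Their experiments suggested a trade-off between the range of the phase and the sampling fraction $m/n$. They left recovery guarantees open.

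We address the underlying question: how many measurements does an unknown phase cost, and which regularizer attains that cost? Let $\Theta=[-\Delta,\Delta]^n$. Our first three results concern complex Gaussian measurements and independent phases, for instance uniform on $[-\Delta,\Delta]$.

1) *The critical fraction:* Let $z$ be standard normal with distribution function $\Phi$, and let $\theta$ be an independent phase. Define $c$ and $\delta^\star$ by

$$c=\mathbb E\big[(z+c\cos\theta)_+\cos\theta\big],\qquad \delta^\star=1-\tfrac12\,\mathbb E\,\Phi(c\cos\theta). \tag{2}$$

If $r$ has bounded dynamic range, no convex $f$ chosen independently of $L$ and the phases succeeds below $\delta^\star$, even approximately and even if it depends on $r$ (Theorem 3).

2) *An optimal regularizer:* Above $\delta^\star$, a convex penalty on the magnitude plus the linear term $-c\operatorname{Re}\sum_kx_k$ succeeds whenever $r$ lies in a convex class of low complexity (Theorem 2). Recovery is exact if, for example, the class spans a subspace of dimension $o(n)$.

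3) *The atomic gauge:* For non-negative atoms and a positive magnitude, the gauge of $\mathcal A_\Theta$ needs a sampling fraction of at least $3/4$, however small $\Delta>0$ is (Theorem 1). For normalized atoms with a low-dimensional span, one additional measurement, the sum of the entries, makes $\delta^\star$ sufficient (Corollary 1).

4) *Worst-case phases:* For $r>0$ and $\Delta\le\pi/2$, any complex matrix that distinguishes all signals $M_\theta r$ has $m\ge n\tan^2(\Delta/2)$. The number of measurements this allows one to save is attained by the gauge, up to a constant factor, for a suitable matrix and large $n$ (Theorem 5).

Thresholds for a given regularizer and real Gaussian matrices follow from [2], [3]. The closest earlier work on all regularizers at once is that of Celentano and Montanari [4]. They prove lower bounds for real signals and permutation-invariant penalties that satisfy a width condition. Tan, Yang and Rush [5] treat separable penalties and rotationally invariant designs. Our lower bound needs no symmetry, separability or width condition, and it is attained. Atomic norms are optimal for certain uniform recovery criteria [6]; our results show that they can be strictly suboptimal for random signals.

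Several ingredients are borrowed. The linear term plays the role of the anchor in PhaseMax [7], [8]. Complex measurements were analyzed for that program in [9], and measurement vectors with dependent entries were analyzed for separable penalties in [10]. We need a comparison for arbitrary convex sets, and obtain it by Gaussian interpolation. The worst-case bound combines the sign-flipping argument of Bang [11] with the rescaling of Forster [12].

Section II collects notation and cited results. Section III introduces the model and analyzes the gauge. Section IV studies $\delta^\star$, and Sections V and VI show that it is the threshold. Section VII treats worst-case phases, and Section VIII lists open questions. The proofs are at the end.

## II. PRELIMINARIES

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\langle x,y\rangle=\operatorname{Re}\sum_kx_k^*y_k$. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. Magnitudes and inequalities of vectors are taken entrywise, $\odot$ is the entrywise product, and $t_\pm=\max\{\pm t,0\}$.

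Let $g$ be standard Gaussian on $\mathbb R^{2n}$. The Gaussian width of a set is $w(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle$. The statistical dimension of a closed convex cone is $d(K)=\mathbb E\|\operatorname{proj}_Kg\|^2$. It is additive over products, and it satisfies $w(K\cap\mathbb B)^2\le d(K)=2n-d(K^\circ)$, where $K^\circ$ is the polar [3].

Besides standard concentration and comparison inequalities, we use three results.

- *Gordon's inequality* [13], [2]. If $B$ is a real standard Gaussian matrix with $M$ rows and $T$ lies in the unit sphere, then $\inf_{h\in T}\|Bh\|\ge\sqrt{M-1}-w(T)-s$ with probability at least $1-e^{-s^2/2}$.
- *Talagrand's inequality* [14, Thm. 2.1.13]. If $X$ has independent entries in the unit disc and $F$ is convex and 1-Lipschitz, then $\mathbb P(|F(X)-\mathbb EF(X)|\ge s)\le C_0e^{-s^2/C_0}$ for an absolute constant $C_0$.
- *The Knott–Smith criterion* [15, Thm. 2.12]. If a square-integrable pair $(X,V)$ maximizes $\mathbb E\langle X,V\rangle$ among all couplings of its marginals, then $V\in\partial\phi(X)$ almost surely for some closed convex function $\phi$.

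An event has *overwhelming probability* if its probability is at least $1-Ce^{-n/C}$. Constants denoted by $C$ depend at most on the phase law and on the parameters $\varepsilon$ and $r_0$ below. Thus we may assume in the proofs that $n$ is large. Throughout, $0<\varepsilon<1/2$.

## III. ATOMIC GAUGE RECOVERY

### A. THE MODEL

The following assumptions hold in Sections III–VI.

*Assumption 1:* The magnitude $r\ge0$ is deterministic. The phases are independent, with common density

$$p(\theta)=e^{\chi(\cos\theta)}\quad\text{on }[-\Delta,\Delta],\qquad 0<\Delta\le\pi,$$

where $\chi$ is concave, nondecreasing and continuously differentiable on $[\cos\Delta,1]$.

This includes the uniform law used in [1], the von Mises laws, and centered Gaussian laws truncated at $\Delta<\pi$.

*Assumption 2:* The real and imaginary parts of the entries of $L$ are independent standard normal variables, independent of the phases.

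The kernel of $L$ is a complex subspace, so the theory for real Gaussian matrices does not apply directly. The next lemma supplies what we need.

*Lemma 1:* Let $R=16/\sqrt\varepsilon$.

1) *Let $K$ be a closed convex set containing the origin, and let $s>0$. If $2m\ge s^{-2}w(K\cap s\mathbb B)^2+\varepsilon n$, then $K\cap\ker L\subset Rs\mathbb B$ with overwhelming probability.*

2) *Let $K$ be a pointed closed convex cone. If $2m\le d(K)-\varepsilon n$, then $K\cap\ker L\neq\{0\}$ with overwhelming probability.*

### B. THE EFFECT OF THE PHASE RANGE ON THE GAUGE

Let $\mathcal A\subset\mathbb R^n_+$ be compact and contain the origin. Let $\Gamma$ be the convex hull of the arc $\{e^{it}:|t|\le\Delta\}$. Then

$$\operatorname{conv}\mathcal A_\Theta=\{u\odot y:\ u\in\operatorname{conv}\mathcal A,\ y\in\Gamma^n\}. \tag{3}$$

Indeed, the right side contains $\mathcal A_\Theta$ and is convex, because $s\Gamma+t\Gamma=(s+t)\Gamma$ for $s,t\ge0$. It lies in the left side by bilinearity. We write $\rho_\Theta$ for the gauge of this compact set.

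*Theorem 1: Let $r>0$ belong to the convex cone generated by $\mathcal A$. If $m\le(3/4-\varepsilon)n$, then with overwhelming probability $x_0$ is not the unique solution of (1) for $f=\rho_\Theta$.*

Thus narrowing the arc never brings the gauge below $3/4$ for Gaussian measurements.

## IV. THE CRITICAL SAMPLING FRACTION

### A. DEFINITION

In this section $\theta$ is a single phase, and $z,z'$ are independent standard normal variables, independent of $\theta$. Then $g=(z+iz')e^{i\theta}$ is standard Gaussian on $\mathbb R^2$ and independent of $\theta$.

*Definition 1:* With $c$ as in (2), set

$$\lambda=(z+c\cos\theta)_+,\qquad b=\mathbb E\lambda,\qquad H=g+c-\lambda e^{i\theta}.$$

*Lemma 2: Equation (2) has a unique solution $c$. It satisfies $c\ge0$, and*

$$\mathbb E\langle g,H\rangle=\mathbb E|H|^2=2\delta^\star. \tag{4}$$

*For uniform phases, $\delta^\star$ is strictly increasing in $\Delta$, tends to $1/2$ as $\Delta\to0$, and equals $3/4$ at $\Delta=\pi$.*

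The value $1/2$ corresponds to one real equation per unknown phase. Approximate values for uniform phases are as follows.

| $\Delta$ | $0^+$ | $0.15\pi$ | $\pi/4$ | $\pi/2$ | $\pi$ |
|---|---|---|---|---|---|
| $\delta^\star$ | 0.50 | 0.58 | 0.63 | 0.71 | 0.75 |

### B. CONVEX ORDER

Write $Y\preceq X$ if $\mathbb E\psi(Y)\le\mathbb E\psi(X)$ for every finite convex function $\psi$. The next lemma is the main step in the lower bound. It says that $e^{i\theta}$ can be moved in directions close to $H$ without increasing the mean of any convex function.

*Lemma 3: The variable $H$ lies in the $L^2$-closure of*

$$\{s(Y-e^{i\theta}):\ s\ge0,\ Y=Y(\theta,g)\in L^2,\ Y\preceq e^{i\theta}\}.$$

Informally, the proof splits the mean displacement into a diffusion along the arc and a reflection $\theta\mapsto-\theta$. Assumption 1 ensures that both occur at non-negative rates.

## V. RECOVERY ABOVE THE CRITICAL FRACTION

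Let $\mathcal K\subset\mathbb R^n_+$ be a closed convex set containing $r$. It may be the cone generated by the real atoms, or a sublevel set of their gauge.

*Definition 2:* The *tilted extension* of $\mathcal K$ is the closed convex function

$$f_{\mathcal K}(x)=\inf\Big\{b\sum\nolimits_ku_k:\ u\in\mathcal K,\ u\ge|x|\Big\}-c\operatorname{Re}\sum\nolimits_kx_k.$$

Solving (1) with this function adds only $n$ three-dimensional second-order cone constraints to a description of $\mathcal K$.

*Definition 3:* Let $\operatorname{clip}$ project each entry onto $[-1,1]$. For $t>0$, set

$$T_t=\{\operatorname{clip}(v):\ r+tv\in\mathcal K,\ \|v\|_1\le n\},\qquad \omega(t)=w(T_t)/n,$$

and let $\omega(0)=\sup_{t>0}\omega(t)$.

*Theorem 2: There is $\omega_0>0$, depending only on $p$ and $\varepsilon$, with the following property. Suppose $m\ge(\delta^\star+\varepsilon)n$, and let $t\ge0$ satisfy $\omega(t)\le\omega_0$. Then, with overwhelming probability, problem (1) for $f=f_{\mathcal K}$ has a solution, and every solution $\hat x$ satisfies*

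$$\|\hat x-x_0\|\le t\sqrt n.$$

*In particular, recovery is exact if $\omega(0)\le\omega_0$.*

The hypothesis concerns only the real class $\mathcal K$. It can be checked as follows.

*Lemma 4:*

1) *For $t>0$ we have $\omega(t)\le w(\mathcal K)/(tn)$.*

2) *If $\mathcal K$ lies in a subspace of dimension $k\ge1$, then $\omega(0)\le C\sqrt{(k/n)\log(en/k)}$.*

3) *If $\mathcal K-r$ lies in a closed convex cone $D$ on which $\sqrt n\|v\|\le\beta\|v\|_1$, then $\omega(0)\le\beta\sqrt{d(D)/n}$.*

For the convex hull of $N$ atoms of norm at most $\sqrt n$, the first bound gives a root-mean-square error $O(\sqrt{(\log N)/n})$. In the third, $D$ can be the descent cone of the real gauge. Then $d(D)$ is the number of real Gaussian measurements that this gauge needs without modulation [3].

*Corollary 1: There is $k_0>0$, depending only on $p$ and $\varepsilon$, with the following property. Let $\mathcal A$ consist of the origin and finitely many non-negative atoms of unit $\ell^1$-norm, spanning at most $k_0n$ dimensions. Let $r$ be a non-negative combination of them, and let $m\ge(\delta^\star+\varepsilon)n$. With overwhelming probability, $x_0$ is the unique solution of (1)*

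1) *for $f(x)=b\rho_\Theta(x)-c\operatorname{Re}\sum_kx_k$, and*

2) *for $f=\rho_\Theta$, once the row $(1,\dots,1)$ is appended to $L$.*

For uniform phases with $\Delta=0.15\pi$ and $r>0$, this single row lowers the requirement of the gauge from at least $0.75n$ measurements to about $0.58n$.

## VI. FAILURE BELOW THE CRITICAL FRACTION

By a solution of (1) we mean a minimizer with finite objective value.

*Theorem 3: Let $0<r_0\le1$. There is $\tau>0$, depending only on $p$, $\varepsilon$ and $r_0$, with the following property. Suppose $r\in[r_0,1]^n$ and $m\le(\delta^\star-\varepsilon)n$. Let $f:\mathbb C^n\to\mathbb R\cup\{+\infty\}$ be any deterministic closed proper convex function. Then, with overwhelming probability, problem (1) either has no solution or has a solution $\hat x$ with*

$$\|\hat x-x_0\|>\tau\sqrt n.$$

The function $f$ may depend on $r$, $p$ and $m$, and the constants do not depend on $f$. Hence the theorem also covers regularizers learned from independent training data. By a union bound, it remains true if one selects with hindsight the best of $e^{o(n)}$ prescribed regularizers.

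## VII. WORST-CASE PHASES

We now drop Assumptions 1 and 2, and ask for one matrix that works for all $\theta\in\Theta$. The obstruction is that every complex subspace contains a vector whose entries all stay away from the imaginary axis, by an angle proportional to the relative dimension.

*Theorem 4: Every complex subspace of $\mathbb C^n$ of codimension $m<n$ contains a vector $h\ne0$ such that*

$$|\operatorname{Re}h_k|\ge\frac{n-m}{n+m}\,|h_k|\qquad\text{for all }k.$$

*Theorem 5: Fix $r>0$ and $0<\Delta\le\pi/2$, and let $\gamma=\pi-2\Delta$.*

1) *If $L\in\mathbb C^{m\times n}$ is injective on $\{M_\theta r:\theta\in\Theta\}$, then*
$$m\ge n\tan^2(\Delta/2)\ge(1-\gamma)n.$$

2) *Suppose $\gamma>0$ and $n\ge q:=\lfloor\pi/\gamma\rfloor+1$. There is a matrix with $m=n-\lfloor n/q\rfloor+1$ rows for which (1), with $f=\rho_\Theta$ and $\mathcal A=\{0,r\}$, recovers $M_\theta r$ for every $\theta\in\Theta$.*

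The largest fraction of measurements that can be saved therefore lies between $\gamma/(\pi+\gamma)-2/n$ and $\gamma$. The first statement applies to every decoder and every Fourier sampling pattern.

## VIII. CONCLUSION AND FUTURE WORK

Under Assumptions 1 and 2, and for magnitudes of low complexity and bounded dynamic range, formula (2) is the exact trade-off between phase uncertainty and sampling fraction for convex recovery. Restricting the phases of the atoms does not attain it when $\delta^\star<3/4$, but adding a linear term does.

Two questions remain. First, our sharp threshold is proved only for Gaussian matrices, and its lower bound excludes magnitudes with zero entries. It therefore does not cover the Fourier experiments with localized atoms in [1]. The extra row in Corollary 1 is the zero frequency, which suggests that sampling it matters in that setting. Second, the two bounds on the savings in Theorem 5 differ by a factor that tends to $\pi$ as $\gamma\to0$. We do not know the sharp constant.

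## PROOFS

### A. PROOF OF LEMMA 1

*First statement.* We may assume $m<n$. Put $\tau=1/R$, and rescale $K$ so that $s=\tau^2\sqrt n$. Let $W=w(K\cap s\mathbb B)/s$. Set aside $m_2=\lfloor\varepsilon n/4\rfloor$ rows of $L$. The remaining number $m_1$ satisfies $2m_1\ge W^2+\varepsilon n/2$, so

$$\sqrt{2m_1}-W\ge\frac{\varepsilon\sqrt n}{4\sqrt2}.$$

Let $\beta=64/(\varepsilon\tau)^2$. For a real $2m_1\times2n$ matrix $B$, define

$$F(B)=\mathbb E_g\max_{h\in K}\Big\{\langle g,h\rangle-\tfrac12\|h\|^2-\tfrac\beta2\|Bh\|^2\Big\}\in[0,n].$$

Let $B_0$ have independent $N(0,1/n)$ entries. By Gordon's inequality, with overwhelming probability $\|B_0h\|\ge\varepsilon\|h\|/8$ for all $h\in K$ of norm $s$. By convexity this extends to larger norms. The maximum is then at most $s\|g\|+\tau^2\|g\|^2/2$, and hence

$$\mathbb EF(B_0)\le(1+\sqrt2)\tau^2n+C. \tag{5}$$

Let $B_1$ be the real representation of the $m_1$ retained rows of $L/\sqrt n$, taken independent of $B_0$. If $J$ denotes the antisymmetric matrix of multiplication by $i$ in either dimension, then

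$$n\,\mathbb E(B_1)_{ak}(B_1)_{a'l}=\delta_{aa'}\delta_{kl}+J_{aa'}J_{kl}.$$

To compare the two matrices, replace the constraint $h\in K$ by the convex $C^3$ penalty

$$\psi_j(h)=j\sum\nolimits_{l\le j}(\langle y_l,h\rangle-1)_+^4,$$

where $(y_l)$ is dense in $K^\circ$. For fixed $g$, let $G(B)$ be the penalized maximum and $h$ its maximizer. Pairing the optimality condition with $h$ gives

$$\|h\|^2+\beta\|Bh\|^2\le\|g\|^2. \tag{6}$$

Let $y=Bh$ and $M=I+\beta B^TB+\nabla^2\psi_j(h)$, so that $\|M^{-1}\|\le1$. Implicit differentiation gives $\partial_{ak}G=-\beta y_ah_k$ and

$$\partial_{ak}\partial_{a'l}G=-\beta\delta_{aa'}h_kh_l+\beta^2(y_ae_k+h_kB^Te_a)^TM^{-1}(y_{a'}e_l+h_lB^Te_{a'}).$$

Since $h^TJh=y^TJy=0$, only the cross terms survive contraction:

$$\sum J_{aa'}J_{kl}\,\partial_{ak}\partial_{a'l}G=2\beta^2(Jh)^TM^{-1}B^TJ^Ty.$$

This is at most $2\beta^2\|B\|^2\|g\|^2$ in absolute value. For $B_t=\sqrt tB_1+\sqrt{1-t}B_0$, Gaussian integration by parts therefore yields

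$$\Big|\frac{d}{dt}\mathbb EG(B_t)\Big|\le\frac{\beta^2}{n}\,\mathbb E\|B_t\|^2\,\mathbb E\|g\|^2\le C.$$

The penalties increase to the indicator of $K$, and the maximizers stay bounded by (6). Letting $j\to\infty$ gives $|\mathbb EF(B_1)-\mathbb EF(B_0)|\le C$.

By (6), $F$ is also $2n\sqrt\beta$-Lipschitz in the Frobenius norm. Gaussian concentration and (5) show that $F(B_1)\le3\tau^2n$ with overwhelming probability.

Condition on such a $B_1$, and let $T=\{h\in K\cap\ker B_1:\|h\|=\tau\sqrt n\}$. If $T$ is non-empty, then $w(T)\le F(B_1)+\tau^2n/2$. Its rescaling to the unit sphere thus has width at most $4\tau\sqrt n=\sqrt{\varepsilon n}/4$.

The real parts of the $m_2$ remaining measurements are independent real Gaussian functionals. By Gordon's inequality, their common kernel misses $T$ with overwhelming probability. Convexity then gives $K\cap\ker L\subset\tau\sqrt n\,\mathbb B=Rs\mathbb B$.

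*Second statement.* If $K\cap\ker L=\{0\}$, separating a compact base of $K$ from $\ker L$ produces a non-zero vector in $K^\circ\cap(\ker L)^\perp$. The subspace $(\ker L)^\perp$ is distributed as the kernel of a complex Gaussian matrix with $n-m$ rows, and $2(n-m)\ge d(K^\circ)+\varepsilon n$. By the first statement, with overwhelming probability the cone $K^\circ\cap(\ker L)^\perp$ is bounded, and hence trivial. □

### B. PROOF OF THEOREM 1

Let $t=\rho_\Theta(x_0)\in(0,\infty)$. By (3), $x_0=tu\odot y$ with $u\in\operatorname{conv}\mathcal A$, $u>0$ and $y\in\Gamma^n$. Almost surely $|\theta_k|<\Delta$, so $y_k$ is not a corner of $\Gamma$. The feasible directions of $\Gamma$ at $y_k$ therefore contain an open half-plane.

Choose in this half-plane, together with the origin, a closed cone $K_k$ of angle $\pi(1-\varepsilon)$. A planar convex cone of angle $\alpha\le\pi$ has statistical dimension $1/2+\alpha/\pi$. Thus

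$$d(K_1\times\dots\times K_n)=(3/2-\varepsilon)n\ge2m+\varepsilon n.$$

By Lemma 1, with overwhelming probability this product contains a non-zero $h\in\ker L$. By (3), $\rho_\Theta(x_0+sh)\le t$ for small $s>0$. □

### C. PROOF OF LEMMA 2

The function

$$\mathcal J(c)=1+\mathbb E\big[c^2\sin^2\theta+(z+c\cos\theta)_-^2\big]=2+c^2-\mathbb E(z+c\cos\theta)_+^2$$

is strictly convex and coercive, and $\mathcal J'(c)=0$ is the first equation in (2). Since $p$ is nonincreasing in $|\theta|$, we have $\mathbb E\cos\theta\ge0$. Hence $\mathcal J'(0)\le0$ and $c\ge0$.

Next,

$$e^{-i\theta}H=-(z+c\cos\theta)_-+i(z'-c\sin\theta). \tag{7}$$

So $\lambda\langle e^{i\theta},H\rangle=0$, while $\mathbb E\operatorname{Re}H=0$ by (2). It follows that $\mathbb E\langle g,H\rangle=\mathbb E|H|^2=\mathcal J(c)$. Gaussian integration by parts in (7) gives

$$\mathbb E\langle g,H\rangle=1+\mathbb P(z+c\cos\theta<0)=2\delta^\star.$$

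Now let the phase be uniform. For fixed $c>0$, the second expression for $\mathcal J(c)$ is strictly increasing in $\Delta$. The minimizer is positive for $\Delta<\pi$. It is zero for $\Delta=\pi$, and $\mathcal J(0)=3/2$ for every $\Delta$. This gives the monotonicity and the value at $\pi$.

Finally, $\mathcal J\ge1$, and $\mathcal J(c)\to1+\mathbb E(z+c)_-^2$ as $\Delta\to0$. Taking $c$ large gives the limit $1/2$. □

### D. PROOF OF LEMMA 3

The set in the statement is a convex cone. By the bipolar theorem, it suffices to prove $\mathbb E\langle H,V\rangle\le0$ for every $V=V(\theta,g)\in L^2$ such that

$$\mathbb E\langle V,Y-e^{i\theta}\rangle\le0\quad\text{whenever }Y=Y(\theta,g)\preceq e^{i\theta}. \tag{8}$$

*Step 1: $V$ is a subgradient.* Any coupling of the laws of $e^{i\theta}$ and $V$ can be realized as $(X,V)$ on an extension of the probability space. Jensen's inequality gives $Y:=\mathbb E[X\mid\theta,g]\preceq e^{i\theta}$. By (8),

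$$\mathbb E\langle V,X\rangle=\mathbb E\langle V,Y\rangle\le\mathbb E\langle V,e^{i\theta}\rangle.$$

The Knott–Smith criterion yields a closed convex $\phi$ with $V\in\partial\phi(e^{i\theta})$ almost surely.

*Step 2: Reduction to functions of $\theta$.* Call $v=(\alpha+i\beta)e^{i\theta}$ a *selection* if $\alpha,\beta$ are real integrable functions on $[-\Delta,\Delta]$ and $v(\theta)\in\partial\phi(e^{i\theta})$ almost everywhere. For two selections and small $s>0$, monotonicity of $\partial\phi$ between $e^{i\theta}$ and $e^{i(\theta+s)}$ reads

$$\beta_1(\theta)-\beta_2(\theta+s)\le\big(\alpha_1(\theta)+\alpha_2(\theta+s)\big)\tan(s/2). \tag{9}$$

Let $s\to0$ in $L^1$ on compact subintervals, and then exchange the selections. This shows that all selections have the same $\beta$.

Subdifferentials are closed and convex. Hence $\mathbb E[UV\mid\theta]/\mathbb E[U\mid\theta]$ is a selection for each weight

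$$U\in\{1,\ z'_+,\ z'_-,\ (z+c\cos\theta)_-\}.$$

Integrability follows from the Cauchy–Schwarz inequality, since $p$ and $\mathbb E[U\mid\theta]$ are bounded below. The weights $z'_\pm$ give $\mathbb E[z'\operatorname{Im}(e^{-i\theta}V)\mid\theta]=0$.

Let $(\alpha+i\beta)e^{i\theta}$ be the selection given by the last weight. Write $a(u)=\mathbb E(z+u)_-$, and abbreviate $a=a(c\cos\theta)$. By (7),

$$-\mathbb E\langle H,V\rangle=\int_{-\Delta}^{\Delta}p\,(a\alpha+c\beta\sin\theta)\,d\theta. \tag{10}$$

*Step 3: Two inequalities.* Let $\eta\ge0$ be even and $C^1$ on $[-\Delta,\Delta]$, with $\eta(\pm\Delta)=0$ if $\Delta<\pi$. Then

$$\int(\eta\alpha-\eta'\beta)\,d\theta\ge0. \tag{11}$$

For $\Delta=\pi$, multiply (9) by $\eta(\theta)/s$, integrate over the circle, move the difference quotient onto $\eta$, and let $s\to0$. For $\Delta<\pi$, do the same with the compactly supported Lipschitz function $(\eta-\epsilon)_+$, and then let $\epsilon\to0$.

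Monotonicity between $e^{i\theta}$ and $e^{-i\theta}$ gives $\operatorname{Im}v(\theta)\ge\operatorname{Im}v(-\theta)$ for almost every $\theta\in(0,\Delta)$. Thus every bounded odd function $\zeta$ that is non-negative on $(0,\Delta)$ satisfies

$$\int\zeta\,(\alpha\sin\theta+\beta\cos\theta)\,d\theta\ge0. \tag{12}$$

*Step 4: The multipliers.* Define an even function $\eta$ and an odd function $\zeta$ by

$$\eta(\theta)\sin\theta=\int_0^\theta p(s)\big[a(c\cos s)\cos s-c\sin^2s\big]ds,\qquad \zeta\sin\theta=pa-\eta. \tag{13}$$

Differentiating the first identity gives $\zeta\cos\theta-\eta'=cp\sin\theta$. Hence the left sides of (11) and (12) add up to (10). It remains to show that $\eta$ and $\zeta$ are admissible.

The bracket in (13) equals $\cos s\;\mathbb E(z+c\cos s)_+-c$. By (2), the integral vanishes at $\theta=\Delta$. The bracket is nonincreasing on $[0,\pi/2]$ and non-positive on $[\pi/2,\pi]$. The integral therefore first increases and then decreases, so $\eta\ge0$. Also $\eta(\pm\Delta)=0$ when $\Delta<\pi$.

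Put $u=c\cos\theta$ and $Q(u)=a(u)/(1+\Phi(-u))$. Using $a'(u)=-\Phi(-u)$ and $p'=-p\,\chi'(\cos\theta)\sin\theta$, we obtain

$$(\zeta\sin^2\theta)'=p\sin^2\theta\,\big(1+\Phi(-u)\big)\big[c-\chi'(\cos\theta)Q(u)\big]. \tag{14}$$

The function $Q$ is decreasing, because $a(u)\Phi'(u)\le\Phi(-u)$. We check this inequality in two cases.

*Case $u\ge0$:* Integrating $\Phi(-u-s)\le e^{-s^2/2}\Phi(-u)$ over $s\ge0$ gives $a(u)\le\sqrt{\pi/2}\,\Phi(-u)$, and $\Phi'\le1/\sqrt{2\pi}$.

*Case $u<0$:* We have $a(u)\Phi'(u)\le(|u|+a(0))\Phi'(u)<1/2<\Phi(-u)$.

By Assumption 1, $\chi'(\cos\theta)$ is non-negative and nondecreasing on $[0,\Delta]$. So is $Q(c\cos\theta)$. The bracket in (14) is therefore nonincreasing, and $\zeta\sin^2\theta$ attains its minimum on $[0,\Delta]$ at an endpoint. Its endpoint values are $0$ and $p(\Delta)a(c\cos\Delta)\sin\Delta\ge0$. Thus $\zeta\ge0$ on $(0,\Delta)$.

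Finally, (14) shows that $\zeta=O(|\sin\theta|)$ near $0$, and also near $\pm\pi$ when $\Delta=\pi$. Hence $\zeta$ is continuous and $\eta$ is $C^1$. Both are admissible, so (10) is non-negative. □

### E. PROOF OF THEOREM 2

It suffices to treat $t>0$ with constants independent of $t$, since the events below are nested as $t\downarrow0$. Consider the closed convex set

$$K=\{h:\ f_{\mathcal K}(x_0+th)\le f_{\mathcal K}(x_0)\}.$$

We will show that $K\cap\ker L\subset\sqrt n\,\mathbb B$. This gives the error bound, and a solution then exists by compactness.

Let $h\in K$ have norm at most $\alpha\sqrt n$, where $\alpha>0$ will be small. Write the minimizer in the definition of $f_{\mathcal K}(x_0+th)$ as $u=r+tv$. Then

$$q_k:=\operatorname{Re}(e^{-i\theta_k}h_k)\le v_k,\qquad b\sum\nolimits_kv_k\le c\operatorname{Re}\sum\nolimits_kh_k. \tag{15}$$

Consequently

$$\|v\|_1=\sum\nolimits_kv_k+2\sum\nolimits_k(v_k)_-\le(c/b+2)\alpha n.$$

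For small $\alpha$ this gives $\operatorname{clip}(v)\in T_t$. It also shows that $I=\{k:|v_k|>1\}$ has at most $(c/b+2)\alpha n$ elements.

Define $\lambda_k$ and $H_k$ from $(\theta_k,g_k)$ as in Definition 1. By (15),

$$\langle g,h\rangle\le\|H\|\|h\|+\sum\nolimits_k(\lambda_kq_k-bv_k).$$

Considering the cases $|v_k|\le1$, $v_k>1$ and $q_k\le v_k<-1$ separately gives

$$\lambda_kq_k-bv_k\le(\lambda_k-b)\operatorname{clip}(v_k)+(\lambda_k+b)|h_k|\mathbf 1_{k\in I}.$$

By Hölder's inequality, the last terms sum to at most $\|h\|\,|I|^{1/4}\|\lambda+b\|_4$. Taking expectations over $g$ with the phases fixed, we find

$$w(K\cap\alpha\sqrt n\,\mathbb B)\le\alpha\sqrt n\,(\mathbb E_g\|H\|^2)^{1/2}+\Psi(\theta)+C\alpha^{5/4}n,$$

where $\Psi(\theta)=\mathbb E_g\sup_{y\in T_t}\sum_k(\lambda_k-b)y_k$.

Since $0\le\lambda_k\le|z_k|+c$, symmetrization and the contraction principle give

$$\mathbb E\Psi\le2\big(1+c\sqrt{\pi/2}\big)w(T_t).$$

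Changing one phase changes $\Psi$ by at most $2c$. By McDiarmid's inequality, $\Psi\le C\omega_0n$ with overwhelming probability. By (4) and Hoeffding's inequality, also $\mathbb E_g\|H\|^2\le(2\delta^\star+\varepsilon/2)n$ with overwhelming probability. On these events,

$$\frac{w(K\cap\alpha\sqrt n\,\mathbb B)}{\alpha\sqrt n}\le\sqrt n\Big(\sqrt{2\delta^\star+\varepsilon/2}+\frac{C\omega_0}{\alpha}+C\alpha^{1/4}\Big).$$

Choose first $\alpha\le1/R$ and then $\omega_0$ so that the right side is at most $\sqrt{(2\delta^\star+\varepsilon)n}$. Lemma 1, applied conditionally on the phases, gives $K\cap\ker L\subset R\alpha\sqrt n\,\mathbb B\subset\sqrt n\,\mathbb B$. □

### F. PROOFS OF LEMMA 4 AND COROLLARY 1

*Proof of Lemma 4:* Clipping is 1-Lipschitz, so it does not increase Gaussian width by the Sudakov–Fernique inequality. This gives the first bound. It also gives the third, since every admissible $v$ lies in $D\cap\beta\sqrt n\,\mathbb B$.

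For the second bound, let $j=\lceil\sqrt{n/k}\,\rceil$ and round each entry of $\operatorname{clip}(v)$ down to a multiple of $1/j$. This changes the width by at most $n/j$. The rounded vector is determined by the position of $v$ relative to at most $(2j+1)n$ hyperplanes in a $k$-dimensional space. It therefore takes at most $(Cjn/k)^k$ values, each of norm at most $\sqrt n$. Thus

$$w(T_t)\le n/j+\sqrt{2nk\log(Cjn/k)}.\qquad\square$$

*Proof of Corollary 1:* Let $\mathcal K$ be the convex cone generated by $\mathcal A$. By Lemma 4, $\omega(0)\le\omega_0$ when $k_0$ is small. By (3),

$$b\rho_\Theta(x)-c\operatorname{Re}\sum\nolimits_kx_k\ge f_{\mathcal K}(x).$$

Equality holds at $x_0$, where $\rho_\Theta(x_0)=\|r\|_1$. Theorem 2 now gives the first claim. The second follows because the linear term is constant on the smaller feasible set. □

### G. PROOF OF THEOREM 3

*Step 1: A perturbation of the signal.* Let $\kappa=2\delta^\star-\varepsilon/2$. By Lemma 3 and (4), there is $Y(\theta,g)\preceq e^{i\theta}$ such that $D=Y-e^{i\theta}$ satisfies

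$$\sigma^2:=\mathbb E|D|^2>0,\qquad\mathbb E\langle g,D\rangle>\sigma\sqrt\kappa. \tag{16}$$

Testing the convex order with $(|\cdot|-1)_+$ shows that $|Y|\le1$. Hence $|D|\le2$ and $\langle e^{i\theta},D\rangle\le-|D|^2/2$.

From now on, let $D\in\mathbb C^n$ have entries $D(\theta_k,g_k)$, and set $\tilde x=x_0+r_0D$. Each $\tilde x_k/r_k$ is a fixed convex combination of $e^{i\theta_k}$ and $Y(\theta_k,g_k)$. Thus $\tilde x$ has independent entries in the unit disc, and $\tilde x_k\preceq(x_0)_k$. Replacing one entry at a time gives $\tilde x\preceq x_0$.

*Step 2: A fixed sublevel set.* For a small $\tau>0$ to be chosen, let

$$f_\tau(x)=\min_{\|x'-x\|\le\tau\sqrt n}f(x'),\qquad q=2C_0e^{-\tau^2n/C_0}.$$

Let $t=\inf\{s\in\mathbb R:\mathbb P(f_\tau(x_0)\le s)\ge q\}$. With probability at least $1-q$,

$$f_\tau(x_0)\ge t. \tag{17}$$

If $t=+\infty$, then on this event no solution lies within $\tau\sqrt n$ of $x_0$, and we are done.

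Otherwise, let $S=\{f\le t\}$. We have $\operatorname{dist}(x_0,S)\le\tau\sqrt n$ with probability at least $q$. The distance to $S$ is convex and 1-Lipschitz, so the convex order and Talagrand's inequality give

$$\mathbb E\operatorname{dist}(\tilde x,S)\le\mathbb E\operatorname{dist}(x_0,S)\le2\tau\sqrt n.$$

A second application of Talagrand's inequality gives $\operatorname{dist}(\tilde x,S)\le3\tau\sqrt n$ with overwhelming probability.

*Step 3: A large cone.* Define the compact convex set

$$Q=\{h\in S-x_0:\ \|h\|\le3\sqrt n,\ \langle x_0,h\rangle\le-2\tau n\}.$$

It depends only on the phases, and its elements have norm at least $2\tau\sqrt n$.

Let $h=\operatorname{proj}_S(\tilde x)-x_0$. With overwhelming probability over $(\theta,g)$, the following hold:

- $\|h-r_0D\|\le3\tau\sqrt n$ and $\|g\|\le2\sqrt n$;
- $\langle g,D\rangle/n$ and $\|D\|^2/n$ are within $\tau$ of their means.

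We also always have $\langle x_0,D\rangle\le-r_0\|D\|^2/2$. By (16), we can fix $\tau$ so small, depending only on $p$, $\varepsilon$ and $r_0$, that these facts imply

$$h\in Q,\qquad\langle g,h\rangle\ge\sqrt{\kappa n}\,\|h\|.$$

By Markov's inequality, with overwhelming probability over the phases, this event has conditional probability at least $1-\varepsilon/4$. The cone $K$ generated by $Q$ is then closed and pointed, and

$$d(K)\ge(1-\varepsilon/4)\kappa n\ge(2\delta^\star-\varepsilon)n\ge2m+\varepsilon n.$$

*Step 4: Conclusion.* By Lemma 1, with overwhelming probability there is $h'\in Q\cap\ker L$. The point $x_0+h'$ is feasible, has objective value at most $t$, and is at distance at least $2\tau\sqrt n$ from $x_0$. If some solution lies within $\tau\sqrt n$ of $x_0$, its value is at least $t$ by (17). Then $x_0+h'$ is a solution as well. □

### H. PROOF OF THEOREM 4

The case $m=0$ is trivial, so let $0<m<n$ and put $\nu=1-m/n$. The conclusion passes to limits of subspaces. We may therefore assume that the subspace is the range of an $n\times(n-m)$ matrix $U$ whose maximal minors are all non-zero.

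The conclusion is also invariant under positive rescaling of the coordinates. Following [12], minimize $\log\det(U^*\operatorname{diag}(e^{t_k})U)$ subject to $\sum_kt_k=0$. By the Cauchy–Binet formula this function is coercive on that hyperplane. At a minimizer, the orthogonal projector $P$ onto the range of $\operatorname{diag}(e^{t_k/2})U$ has constant diagonal. Thus we may assume $P_{kk}=\nu$ for all $k$.

Choose $\alpha\in(0,\pi/4)$ with $\tan^2\alpha=m/n$, and let

$$W=\{y\in\mathbb C:\ |\operatorname{Re}y|\ge|y|\cos\alpha\}.$$

Let $x$ maximize $\|Px\|^2$ over the unit vectors of $W^n$. Denote the maximum by $\mu\in(0,1]$, and set $h=Px\neq0$.

For every $x'\in W^n$ we have $\langle h,x'\rangle=\langle h,Px'\rangle\le\mu\|x'\|$. Therefore

$$\|h-x'\|^2\ge\mu-\mu^2=\|h-\mu x\|^2.$$

So $\mu x_k$ is a nearest point of $W$ to $h_k$ for every $k$.

Suppose $h_k\ne0$ makes an angle $\psi\in(\alpha,\pi/2]$ with the real axis. Then

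$$|\operatorname{Re}x_k|=\mu^{-1}|h_k|\cos(\psi-\alpha)\cos\alpha>0.$$

As in Bang's argument [11], change the sign of $\operatorname{Re}x_k$. The result is again a unit vector in $W^n$, so maximality gives

$$-4\operatorname{Re}x_k\operatorname{Re}h_k+4\nu(\operatorname{Re}x_k)^2\le0.$$

Hence $|\operatorname{Re}h_k|\ge\nu|\operatorname{Re}x_k|$. Since $\mu\le1$ and $\nu=\cos2\alpha/\cos^2\alpha$, we obtain

$$\frac{\cos\psi}{\cos(\psi-\alpha)}\ge\frac{\cos2\alpha}{\cos\alpha}.$$

The left side is strictly decreasing in $\psi$, so $\psi\le2\alpha$. Thus every non-zero entry of $h$ is within angle $2\alpha$ of the real axis. Finally, $\cos2\alpha=(n-m)/(n+m)$. □

### I. PROOF OF THEOREM 5

*First statement.* Suppose $m<n\tan^2(\Delta/2)$. Then $(n-m)/(n+m)>\cos\Delta$. By Theorem 4, $\ker L$ contains $h\ne0$ with $h_k=s_ke^{i\psi_k}$, where $s_k\in\mathbb R$ and $|\psi_k|<\Delta$.

For small $t>0$, let $u_k=\arcsin(ts_k/(2r_k))$. Then $\psi\pm u\in\Theta$ and

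$$M_{\psi+u}r-M_{\psi-u}r=ith\in\ker L\setminus\{0\}.$$

So $L$ is not injective on the signal class. The remaining inequality follows from $1-\tan^2(\Delta/2)\le2\cos\Delta\le\gamma$.

*Second statement.* Form $\lfloor n/q\rfloor$ blocks of $q$ coordinates. Let $\ker L$ consist of the vectors that vanish outside these blocks and have entries

$$h_{j,l}=y_je^{i\pi l/q},\quad0\le l<q,\qquad\text{with }\sum\nolimits_jy_j=0.$$

This subspace has dimension $\lfloor n/q\rfloor-1$.

Let $h\ne0$ belong to it. Since the $y_j$ sum to zero, some non-zero $y_j$ lies in the closed half-plane of arguments $[-\pi+\pi/(2q),\,\pi/(2q)]$. Hence some $h_k\ne0$ satisfies

$$|\arg h_k|\le\frac{\pi}{2q}<\frac\pi2-\Delta.$$

For every $\theta\in\Theta$ this gives $\operatorname{Re}(e^{-i\theta_k}h_k)>0$, and thus $|(M_\theta r+h)_k|>r_k$. By (3), $\rho_\Theta(M_\theta r+h)>1\ge\rho_\Theta(M_\theta r)$. □

## REFERENCES

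[1] C. Arrieta and C. A. Sing-Long, "Extensions of real atomic gauges for complex signal recovery," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2019.2960826.

[2] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, no. 3, pp. 224–294, 2014.

[4] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, no. 1, 2022, arXiv:1903.10603.

[5] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," 2026, arXiv:2608.07432.

[6] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

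[7] T. Goldstein and C. Studer, "PhaseMax: Convex phase retrieval via basis pursuit," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[8] S. Bahmani and J. Romberg, "Phase retrieval meets statistical learning theory: A flexible convex relaxation," in *Proc. AISTATS*, 2017.

[9] F. Salehi, E. Abbasi, and B. Hassibi, "A precise analysis of PhaseMax in phase retrieval," 2018, arXiv:1801.06609.

[10] E. Abbasi, F. Salehi, and B. Hassibi, "Universality in learning from linear measurements," 2019, arXiv:1906.08396.

[11] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, pp. 990–993, 1951.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, pp. 612–625, 2002.

[13] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis* (Lecture Notes in Mathematics, vol. 1317). Springer, 1988, pp. 84–106.

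[14] T. Tao, *Topics in Random Matrix Theory*. American Mathematical Society, 2012.

[15] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.
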